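# Sharp Uniform Degree Limits in Sublinear Directed Preferential-Attachment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatial networks with repeated directed edges, degree proportions are used to infer latent node weights. For a preferential-attachment (PA) model with exponent $0<\alpha<1$, Li and Wang proved that these proportions converge when the number $T$ of edges grows and the number $N$ of nodes stays fixed. We make this limit uniform. For every nonnegative attachment kernel without zero rows or columns, the expected squared Hellinger error is at most a constant times a power of $N/(T+N)$, and the constant does not depend on $N$, the weights, or the kernel. For loop-free kernels with bounded off-diagonal ratios, we obtain $\ell_1$ rates that the original model attains in the worst case over $N$ and the weights. The rates change at $\alpha=1/2$. From that value on, the in-degree rate carries an extra factor $\sqrt{\log(T/N)}$. For continuous positive weight fields and kernels on a compact domain, we also prove a joint $N,T$ continuum limit. It holds when $T/N\to\infty$, which is necessary unless the out-weight field is almost everywhere constant. It holds at all nodes simultaneously if and only if $T/N\gg(\log N)^{1/(1-\alpha)}$.

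**Index Terms.** Preferential attachment, spatial networks, nonlinear Pólya urns, convergence rates, continuum limits.

## I. Introduction

Airline and communication networks record many directed events among many sites. Activity is uneven across sites, and distance affects which pairs interact. Li and Wang [1] model such data by a PA multigraph on a fixed node set, with latent weights drawn from spatial random fields. Their main theorem gives almost-sure limits for the out- and in-degree proportions. They invert these limits to estimate the weights from terminal counts.

That theorem fixes $N$ and the weights and lets $T\to\infty$. It does not say how many edges are enough, and the answer could depend on the network size or on the smallest weight. The question matters because lognormal weights raised to the power $1/(1-\alpha)$ give very uneven proportions. Remark 1 of [1] leaves a joint $N,T$ theory open and suggests adding a distance kernel.

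This paper supplies that theory for $0<\alpha<1$. There are three contributions.

1. We replace the sublinear part of [1, Theorem 1] by a finite-horizon bound. It is uniform over $N$, all positive weights, and all nonnegative kernels without zero rows or columns. Thus $T/N\to\infty$ always suffices.
2. We determine, up to constants, the worst-case $\ell_1$ error of both degree channels in the model of [1]. The upper bounds also hold for loop-free kernels with bounded off-diagonal ratios.
3. For continuous positive fields and kernels on a compact domain, we prove the continuum limit proposed in [1], with a distance kernel included. We find the thresholds for average and for node-by-node convergence.

Section II reviews earlier work, Section III defines the model, Section IV states the results, and Section V concludes. All proofs are in the supplement.

## II. Related Work

### A. Fixed-Node Reinforcement

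The source process is a weighted nonlinear Pólya urn [2]. For a fixed number of colors, Laruelle and Pagès [3] and Gottfried and Grosskinsky [4] prove convergence and fluctuation theorems. The change of scale at $\alpha=1/2$ belongs to this fixed-dimensional theory. Neri and Pinto [5] give quantitative limit theorems for generalized urns. We are not aware of earlier bounds for the coupled target process that are uniform in the number of colors and their weights.

### B. Competition on Graphs

The target process resembles the graph-based urns of [6], [7], in which only a subset of colors competes at each step. Couzinié and Hirsch [8] proved convergence on countable graphs of bounded degree for $\alpha<1/2$. Qin [9] extended this to all $\alpha<1$ and reports an independent proof by Angel, Hermon, and Yao. These are coordinatewise limits on a fixed graph, without a rate. Our networks are finite, but their size and degrees are unrestricted, and the sources are themselves reinforced.

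### C. Large Multigraphs

Ráth and Szakács [10] find the dense limit of a linear PA multigraph, and Janson and Warnke [11] study the giant component of PA without vertex growth. Our continuum limit concerns sublinear attachment with weights and a spatial kernel.

### D. Sources of the Method

The variational description of the in-degree limit follows [1]. The substitution $y\mapsto y^{1-\alpha}$ is used in [9]. Its discrete form, a sum of reciprocal reinforcement weights, is a standard tool for reinforced processes [12], [13], and we also use Rubin's embedding from [12]. Our Lyapunov function is a discrete Bregman divergence, of the kind used for dual averaging [14] and market dynamics [15]. The new steps are a drift estimate that needs no lower bound on the limiting proportions, and an $L^1$ bound for the linearized dynamics that allows dominant nodes.

## III. Spatial Network Model

Fix $0<\alpha<1$ and put $\beta=1-\alpha$. Let $N\ge2$, and let $w^{\rm out},w^{\rm in}\in(0,\infty)^N$. A *kernel* is a nonnegative $N\times N$ matrix $\varphi$ with no zero row or column. Start from the empty multigraph, and write $Z_i^A(t)=D_i^A(t)+1$ for $A\in\{\mathrm{out},\mathrm{in}\}$, where $D_i^A(t)$ is the degree after $t$ edges. Given the history $\mathcal F_t$, the next edge is $i\to j$ with probability

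$$
\frac{w_i^{\rm out}Z_i^{\rm out}(t)^\alpha}{\sum_k w_k^{\rm out}Z_k^{\rm out}(t)^\alpha}\cdot
\frac{\varphi_{ij}w_j^{\rm in}Z_j^{\rm in}(t)^\alpha}{\sum_k\varphi_{ik}w_k^{\rm in}Z_k^{\rm in}(t)^\alpha}. \tag{1}
$$

The model of [1] has $\varphi_{ij}=\mathbf 1\{i\ne j\}$. A kernel is *$\kappa$-regular* if $\varphi_{ii}=0$ and $\kappa^{-1}\le\varphi_{ij}\le1$ for $i\neq j$. The kernel of [1] is $1$-regular. After rescaling and removal of the diagonal, a continuous positive distance kernel on a compact domain is $\kappa$-regular with $\kappa$ independent of $N$.

Put

$$
n_t=t+N,\qquad s_t=n_t/N,\qquad Y^A(t)=Z^A(t)/n_t .
$$

Thus $s_T=1+T/N$. The candidate limits are $p_i^{\rm out}=(w_i^{\rm out})^{1/\beta}/\sum_k(w_k^{\rm out})^{1/\beta}$ and a positive solution $p^{\rm in}$ of

$$
p_j^{\rm in}=\sum_iK_{ij},\qquad
K_{ij}=p_i^{\rm out}\,\frac{\varphi_{ij}w_j^{\rm in}(p_j^{\rm in})^\alpha}{\sum_k\varphi_{ik}w_k^{\rm in}(p_k^{\rm in})^\alpha}. \tag{2}
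$$

We measure errors by $|y-p|_1=\sum_j|y_j-p_j|$ and $H^2(y,p)=\sum_j(\sqrt{y_j}-\sqrt{p_j})^2$. For probability vectors, $|y-p|_1\le2H(y,p)$. Let $A_{ij}(T)$ count the edges $i\to j$ among the first $T$.

## IV. Theoretical Properties

The first result places no further restriction on the kernel.

**Theorem 1.** *For every kernel and all positive weights, (2) has a unique positive solution. It is the unique maximizer of*

$$
y\longmapsto\sum_ip_i^{\rm out}\log\sum_k\varphi_{ik}w_k^{\rm in}y_k^\alpha \tag{3}
$$

*on the probability simplex. Let $0<\nu<\nu_\alpha:=\min\{1,(1-\alpha)/\alpha\}$. There is a constant $C$, depending only on $\alpha$ and $\nu$, such that for all $N\ge2$, $T\ge1$, and $A\in\{\mathrm{out},\mathrm{in}\}$,*

$$
\mathbb E\,H^2\big(Y^A(T),p^A\big)\le C\Big(\frac N{T+N}\Big)^{\nu}. \tag{4}
$$

*For every deterministic array with $|F_{ij}|\le1$,*

$$
\mathbb E\Big|\sum_{i,j}F_{ij}\Big(\frac{A_{ij}(T)}T-K_{ij}\Big)\Big|\le C\Big(\frac NT\Big)^{\nu/2}. \tag{5}
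$$

*For a fixed model, $Y^A(T)\to p^A$ almost surely.*

The last assertion recovers the limits in [1, Theorem 1(i)]. Since the constants do not depend on the weights, (4) and (5) remain valid after averaging over any weight distribution, including the lognormal fields of [1].

To state the exact rates, let $L(s)=\log(es)$ and define, for $s\ge1$:

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| $\rho^{\rm out}(s)$ | $s^{-1/2}$ | $s^{-1/2}L(s)^{1/2}$ | $s^{-(1-\alpha)}$ |
| $\rho^{\rm in}(s)$ | $s^{-1/2}$ | $s^{-1/2}L(s)$ | $s^{-(1-\alpha)}L(s)^{1/2}$ |

**Theorem 2.** *(i) For all $N\ge2$, $T\ge1$, and positive weights,*

$$
\mathbb E|Y^{\rm out}(T)-p^{\rm out}|_1\le C_\alpha\,\rho^{\rm out}(s_T).
$$

*If the kernel is $\kappa$-regular, then also*

$$
\mathbb E|Y^{\rm in}(T)-p^{\rm in}|_1\le C_{\alpha,\kappa}\,\rho^{\rm in}(s_T).
$$

*(ii) Let $\varphi_{ij}=\mathbf 1\{i\neq j\}$. There are positive constants $c_\alpha,C_\alpha$ such that, for every $s\ge2$ and both channels,*

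$$
c_\alpha\rho^A(s)\le\sup\mathbb E|Y^A(T)-p^A|_1\le C_\alpha\rho^A(s), \tag{6}
$$

*where the supremum is over $N\ge3$, $T$ with $s_T\ge s$, and all positive weights. Equal weights suffice for the lower bound. For equal weights, the out-degree error is at least $c_\alpha\rho^{\rm out}(s_T)$ for every $N\ge3$ and $T\ge N$.*

Part (ii) also shows that $\nu_\alpha$ in Theorem 1 cannot be increased when $\alpha\le1/2$.

**Remark 1.** The extra logarithm comes from self-loop exclusion. A node that is chosen unusually often as a source is unusually often unavailable as a target. For $\alpha\ge1/2$ this effect accumulates over logarithmic time. The proof exhibits the resulting loss with equal weights and $N-1=\lceil\sqrt{L(s)}\,\rceil$.

**Remark 2.** No uniform analogue holds at $\alpha=1$. Take $N=2$ and $w^{\rm out}=(1,1+\varepsilon)$, so that the limit in [1, Theorem 1(ii)] is $(0,1)$. For each fixed $T$, symmetry of the classical Pólya urn gives $\mathbb E|Y^{\rm out}(T)-(0,1)|_1\to1$ as $\varepsilon\downarrow0$.

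We now let the node set grow.

**Assumption 1.** The domain $D\subset\mathbb R^d$ is compact. The locations $x_1,\dots,x_N\in D$ may depend on $N$, and $N^{-1}\sum_i\delta_{x_i}$ converges weakly to $\mu$. The functions $W^{\rm out},W^{\rm in}$ on $D$ and $\varphi$ on $D^2$ are continuous and positive. The model has $w_i^A=W^A(x_i)$ and $\varphi_{ij}=\varphi(x_i,x_j)\mathbf 1\{i\ne j\}$.

The lognormal fields of [1] have continuous versions when their mean functions are continuous, so the next theorem applies conditionally on them. Set $\pi_{\rm out}=(W^{\rm out})^{1/\beta}/\int(W^{\rm out})^{1/\beta}d\mu$, and consider

$$
\pi_{\rm in}(y)=\int\mathcal K(x,y)\,\mu(dx),\qquad
\mathcal K(x,y)=\frac{\pi_{\rm out}(x)\varphi(x,y)W^{\rm in}(y)\pi_{\rm in}(y)^\alpha}{\int\varphi(x,z)W^{\rm in}(z)\pi_{\rm in}(z)^\alpha\,\mu(dz)}. \tag{7}
$$

Let $\Gamma_T=T^{-1}\sum_{i,j}A_{ij}(T)\delta_{(x_i,x_j)}$.

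**Theorem 3.** *Under Assumption 1, let $N\to\infty$ and $T=T_N\to\infty$.*

*(i) Equation (7) has a unique positive continuous solution, and $\max_i|Np_i^A-\pi_A(x_i)|\to0$ for both channels.*

*(ii) If $T/N\to\infty$, then, in probability, $\sum_i|D_i^A(T)/T-\pi_A(x_i)/N|\to0$ and $\Gamma_T$ converges weakly to $\mathcal K(x,y)\mu(dx)\mu(dy)$. If $W^{\rm out}$ is not $\mu$-almost everywhere constant, this limit of $\Gamma_T$ holds only if $T/N\to\infty$.*

*(iii) The convergence $\max_{A,i}|ND_i^A(T)/T-\pi_A(x_i)|\to0$ holds in probability if and only if*

$$
\frac{T}{N(\log N)^{1/(1-\alpha)}}\longrightarrow\infty .
$$

For $\varphi\equiv1$ we get $\pi_{\rm in}\propto(W^{\rm in})^{1/\beta}$ and $\mathcal K(x,y)=\pi_{\rm out}(x)\pi_{\rm in}(y)$. This is the density written down formally in [1, Remark 1].

## V. Concluding Remarks

Under sublinear attachment, the number of edges per node controls the $\ell_1$ accuracy of the degree limits, however uneven the weights are. With continuous positive fields and kernels, recovering every node at once costs a further factor $(\log N)^{1/(1-\alpha)}$.

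Two questions remain. For kernels that are not regular, our in-degree bound has the optimal exponent when $\alpha\le1/2$, but we do not know the optimal exponent when $\alpha>1/2$. We also have not tracked the constants as $\alpha\uparrow1$.

# Supplementary Material

## S1. Deferred Proofs

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants depending only on $\alpha$ and $\nu$. They may also depend on $\kappa$ for the in-degree bound of Theorem 2(i), and on the functions in Assumption 1 for Theorem 3. We fix $\nu\in(\beta,\nu_\alpha)$. This interval is nonempty, and smaller values of $\nu$ in Theorem 1 follow at once.

### A. Proof of Theorem 1 (Uniform Degree and Edge Limits)

**The equilibrium.** The function (3) is upper semicontinuous and finite in the interior of the simplex, so it has a maximizer $y$. If $y_j=0$, moving a fraction $\varepsilon$ of the mass to $j$ gains at least a multiple of $\varepsilon^\alpha$ and loses $O(\varepsilon)$, because column $j$ of $\varphi$ is nonzero. Hence $y$ is positive, and its Lagrange equations are (2).

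Let $p$ and $y$ be positive solutions of (2). Both sum to one. Let $K$ correspond to $p$, and put $r=y/p$ and $S_i=\sum_jK_{ij}r_j^\alpha/p_i^{\rm out}$. The equation for $y$ reads $y_j=r_j^\alpha\sum_iK_{ij}/S_i$. By Jensen's inequality,

$$
\sum_jp_jr_j^\beta=\sum_i\frac{p_i^{\rm out}}{S_i}\ge\Big(\sum_jp_jr_j^\alpha\Big)^{-1}\ge1. \tag{S1}
$$

Since $\sum_jp_jr_j=1$, strict concavity of $r^\beta$ forces $r\equiv1$.

**Common notation for the two channels.** Each channel has a matrix $K$ with row sums $a$ and column sums $p$, and we write $r_j=Y_j/p_j$.

- For the in channel, $K$ is given by (2), $a=p^{\rm out}$, $p=p^{\rm in}$, and $\sigma_i=(r_i^{\rm out})^\alpha/\sum_kp_k^{\rm out}(r_k^{\rm out})^\alpha$.
- For the out channel, $K$ is the single row $p=p^{\rm out}$, and $a=\sigma=1$.

Averages $\langle\cdot\rangle$ and norms $\|\cdot\|_q$ use the weights $a$ for vectors indexed by rows, and $p$ for vectors indexed by columns. The Markov operators $P_{ij}=K_{ij}/a_i$ and $P^*_{ji}=K_{ij}/p_j$ are adjoint, and they contract every $L^q$ norm. Put

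$$
S=P(r^\alpha),\qquad\lambda=\sigma/S .
$$

By (1), the next row–column pair has conditional law $\widehat K_{ij}=K_{ij}\lambda_ir_j^\alpha$. So $Z_j$ increases with conditional probability

$$
Q_j=p_jr_j^\alpha(P^*\lambda)_j. \tag{S2}
$$

Define

$$
h=\|\sqrt r-1\|_2^2=H^2(Y,p),\qquad h^\sigma=\|\sqrt\sigma-1\|_2^2,\qquad\mathcal D=\|\sqrt\lambda-\sqrt S\|_2^2 .
$$

For the out channel, $h^\sigma=0$. For the in channel, $h^\sigma\le4h^{\rm out}$. This follows from $|r^{\alpha/2}-1|\le|\sqrt r-1|$ and the inequality

$$
\big\|v/\|v\|-\mathbf 1\big\|\le2\|v-\mathbf 1\|, \tag{S3}
$$

valid for any norm with $\|\mathbf 1\|=1$. Since $\lambda S=\sigma$, we have

$$
(\lambda-1)(S-1)=\sigma-\lambda-S+1=(\sqrt\sigma-1)^2-(\sqrt\lambda-\sqrt S)^2. \tag{S4}
$$

For $0<c<1$, let $f_c(r)=1-c+cr-r^c\ge0$ and $\delta_c=\langle f_c(r)\rangle=1-\langle r^c\rangle$. Convexity of $c\mapsto r^c$ shows that $f_c/c$ decreases in $c$ and $f_c/(1-c)$ increases in $c$. Since $f_{1/2}=(\sqrt r-1)^2/2$, it follows that

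$$
\delta_\alpha\asymp\delta_\beta\asymp h,\qquad
\delta_\alpha\ge\vartheta\delta_\beta,\qquad\vartheta:=\min\{\alpha/\beta,\beta/\alpha\}. \tag{S5}
$$

Note that $\beta(1+\vartheta)=\nu_\alpha$. Averaging (S4), with $\langle\sigma\rangle=1$ and $\langle S\rangle=1-\delta_\alpha$, gives

$$
1-\langle\lambda\rangle=h^\sigma-\delta_\alpha-\mathcal D. \tag{S6}
$$

**A discrete power function.** For integers $z\ge1$, set

$$
g(z)=z^\beta-\sum_{k\ge z}\big\{\beta k^{-\alpha}-(k+1)^\beta+k^\beta\big\}.
$$

The $k$th summand lies between $0$ and $\beta\{k^{-\alpha}-(k+1)^{-\alpha}\}$. Thus

$$
g(z+1)-g(z)=\beta z^{-\alpha},\qquad0\le z^\beta-g(z)\le\beta z^{-\alpha},\qquad g>0. \tag{S7}
$$

Write $n=n_t$ and $s=s_t$. By (S2),

$$
\mathbb E\big[g(Z_j(t+1))-g(Z_j(t))\mid\mathcal F_t\big]=\beta n^{-\alpha}p_j^\beta(P^*\lambda)_j. \tag{S8}
$$

Let $e=\sum_jp_j^\alpha\{Z_j^\beta-g(Z_j)\}\ge0$. For every $\varepsilon>0$,

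$$
n^{-\beta}e\le n^{-1}\sum_jr_j^{-\alpha}\le\varepsilon h+C_\varepsilon/s. \tag{S9}
$$

Indeed, $r_j^{-\alpha}\le4$ when $r_j\ge1/4$. When $r_j<1/4$, the bound $Z_j\ge1$ gives $r_j^{-\alpha}\le(np_j)^\alpha\le C_\varepsilon+\varepsilon np_j(\sqrt{r_j}-1)^2$.

**Lemma S1.** *In both channels,*

$$
\mathbb Eh(t)\lesssim s_t^{-\nu},\qquad
\sum_{t\ge0}n_t^{-\alpha}\,\mathbb E\{h(t)+\mathcal D(t)+s_t^{-1}\}\lesssim N^\beta .
$$

*Proof.* Consider

$$
B_t=n^\beta-\sum_jp_j^\alpha g(Z_j)=n^\beta\delta_\beta+e\ge0,\qquad B_0\le N^\beta .
$$

By (S8), (S6), and $(n+1)^\beta-n^\beta\le\beta n^{-\alpha}$,

$$
\mathbb E[B_{t+1}-B_t\mid\mathcal F_t]\le\beta n^{-\alpha}(h^\sigma-\delta_\alpha-\mathcal D). \tag{S10}
$$

Choose $\theta\in(\nu-\beta,\beta\vartheta)$. For small $\varepsilon$, (S5) and (S9) give $\beta\delta_\alpha\ge\theta n^{-\beta}B_t-C/s$. Suppose that $\mathbb Eh^\sigma(t)\lesssim s_t^{-\nu}$ for all $t$. Then

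$$
\mathbb EB_{t+1}\le(1-\theta/n)\,\mathbb EB_t+CN^\nu n^{\beta-\nu-1}.
$$

Since $(n+1)^{\beta-\nu}\ge n^{\beta-\nu}\{1-(\nu-\beta)/n\}$ and $\theta>\nu-\beta$, induction gives $\mathbb EB_t\lesssim N^\nu n^{\beta-\nu}$. Hence $\mathbb Eh(t)\lesssim s_t^{-\nu}$.

The supposition holds in the out channel, where $h^\sigma=0$. It then holds in the in channel, where $h^\sigma\le4h^{\rm out}$. Finally, $\sum_tn_t^{-\alpha}s_t^{-\nu}\lesssim N^\beta$ because $\nu>\beta$. This bounds the sums involving $h$, $h^\sigma$, and $s_t^{-1}$. Summing (S10) bounds the sum involving $\mathcal D$. ∎

Lemma S1 proves (4). For (5), apply (S3) in $L^1$ to the source choice and to each conditional target choice. This gives

$$
\sum_{i,j}|\widehat K_{ij}(t)-K_{ij}|\le2\|r^{\rm out}-1\|_1+2\|r^{\rm in}-1\|_1,
$$

whose expectation is $O(s_t^{-\nu/2})$. Also, $\sum_{i,j}F_{ij}\{A_{ij}(T)-\sum_{t<T}\widehat K_{ij}(t)\}$ is a martingale with variance at most $T$. Summing over $t$ yields (5).

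For a fixed model, (4) and the Borel–Cantelli lemma give almost-sure convergence along $T=k^q$, where $q$ is an integer with $q\nu>1$. Since $|Y(t)-Y(T)|_1\le2(t-T)/n_t$ for $t\ge T$, the whole sequence converges. ∎

### B. Proof of Theorem 2(i) (Upper Bounds)

Write $O_1(b)$ for a vector whose weighted $L^1$ norm is $O(b)$. In each channel, define

$$
X_j(t)=p_j^{-\beta}g(Z_j(t))-g(n_t).
$$

By (S7) and (S8),

$$
X(t+1)=X(t)+\beta n_t^{-\alpha}P^*(\lambda-1)+\xi_{t+1}, \tag{S11}
$$

where

$$
\xi_{t+1,j}=\beta p_j^{-\beta}Z_j(t)^{-\alpha}\{Z_j(t+1)-Z_j(t)-Q_j(t)\}
$$

is a martingale difference. Set $\xi_0=X(0)$.

By (S7) and (S9), $n^{-\beta}X=r^\beta-1+O_1(h+1/s)$. Since $r^c-1=c(r-1)-f_c(r)$, we obtain

$$
\begin{aligned}
\beta(r-1)&=n^{-\beta}X+O_1(h+1/s),\\
\beta(r^\alpha-1)&=\alpha n^{-\beta}X+O_1(h+1/s).
\end{aligned} \tag{S12}
$$

Let $\Pi v=v-\langle v\rangle$. In the out channel, the drift in (S11) is a constant vector, so

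$$
\Pi X^{\rm out}(t)=\Pi\sum_{u=0}^t\xi_u^{\rm out}. \tag{S13}
$$

In the in channel, (S4) gives $\lambda-1=(\sigma-1)-(S-1)+O_1(h^\sigma+\mathcal D)$. Put $v=(r^{\rm out})^\alpha$. Then $\sigma-1=\Pi v/\langle v\rangle$ and $\|\Pi v\|_1\le2\langle v\rangle\le2$, so

$$
\|\sigma-1-\Pi v\|_1\le2(1-\langle v\rangle)\lesssim h^{\rm out}.
$$

Let $\gamma_t=\alpha/n_t$, and define $R_t$ by

$$
\beta n_t^{-\alpha}(\lambda-1)=\gamma_t\{\Pi X^{\rm out}(t)-PX^{\rm in}(t)\}+n_t^{-\alpha}R_t .
$$

By (S12), $\|R_t\|_1\lesssim h^{\rm out}+h^{\rm in}+\mathcal D+1/s_t$. Lemma S1 and (S11) now give

$$
\begin{gathered}
X^{\rm in}(t+1)=(I-\gamma_tP^*P)X^{\rm in}(t)+P^*\{\gamma_t\Pi X^{\rm out}(t)+n_t^{-\alpha}R_t\}+\xi_{t+1}^{\rm in},\\
\sum_tn_t^{-\alpha}\,\mathbb E\|R_t\|_1\lesssim N^\beta .
\end{gathered} \tag{S14}
$$

The next two lemmas control the noise and its propagation.

**Lemma S2.** *Fix a channel and a horizon $T\ge0$. For $0\le t\le T$, we can write $\xi_t=\xi_t'+\xi_t''$, where $\xi_0'$ is deterministic, the later $\xi_t'$ are martingale differences, and*

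$$
\sum_{t=0}^T\mathbb E\|\xi_t'\|_2^2\lesssim\{n_T^\beta\rho^{\rm out}(s_T)\}^2,\qquad
\sum_{t=0}^T\mathbb E\|\xi_t''\|_1\lesssim n_T^\beta s_T^{-\nu}.
$$

*Proof.* Let $m_j=n_Tp_j$, and put

$$
\xi'_{t+1,j}=\xi_{t+1,j}\mathbf 1\{Z_j(t)\le2m_j\},\qquad
\xi'_{0,j}=p_j^{-\beta}g(1)\mathbf 1\{1\le2m_j\}-g(N).
$$

The process $Z_j$ leaves each level at most once. Hence the first sum is at most a constant times

$$
N^{2\beta}+n_T^{2\beta-1}\sum_jm_j^{2\alpha-1}\sum_{1\le k\le2m_j}k^{-2\alpha}.
$$

The $j$th summand is $O(1)$, $O(\log(e+m_j))$, or $O(m_j^{2\alpha-1})$, according as $\alpha<1/2$, $\alpha=1/2$, or $\alpha>1/2$. These bounds are concave in $m_j$, and the $m_j$ have average $s_T$. Jensen's inequality and $s^{-\beta}\le\rho^{\rm out}(s)$ give the first claim.

The expected compensator of the remaining jumps equals their expected total size. So the second sum is at most

$$
2\,\mathbb E\sum_jp_j^\alpha g(Z_j(T))\mathbf 1\{Z_j(T)>2m_j\}
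\le2n_T^\beta\,\mathbb E\big\langle r^\beta\mathbf 1\{r>2\}\big\rangle\lesssim n_T^\beta\,\mathbb Eh(T).
$$

Lemma S1 completes the proof. ∎

**Lemma S3.** *Let $0<\gamma_k\le1$ be finitely many numbers with sum $\tau$. Put $\omega=(1+\tau)^{1/2}$ and $\Psi=\prod_k(I-\gamma_kP^*P)$. Then $\|\Psi\|_{2\to2}\le1$ and $\|\Psi P^*\|_{2\to2}\le\omega^{-1}$. For the in channel of a $\kappa$-regular kernel, also $\|\Psi P^*\|_{1\to1}\lesssim\omega$.*

*Proof.* The spectrum of $P^*P$ lies in $[0,1]$, where $xe^{-2\tau x}\le(1+\tau)^{-1}$. This gives the $L^2$ bounds.

By duality, the last claim says that $\|P\Psi f\|_\infty\lesssim\omega$ whenever $\|f\|_\infty\le1$. The operator $P\Psi$ contracts constants, so we may assume $\langle f\rangle=0$ and $\|f\|_\infty\le2$. Define

$$
f^0=f,\qquad u^k=Pf^k,\qquad f^{k+1}=f^k-\gamma_kP^*u^k .
$$

Then $\langle f^k\rangle=0$, $\|f^k\|_2\le2$, and $\sum_k\gamma_k\|u^k\|_2\lesssim\omega$ by the $L^2$ bounds. We must show that $\|u^k\|_\infty\lesssim\omega$. We use the following consequence of convexity: for $0\le q\le1$,

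$$
v_{k+1}=(1-\gamma_kq)v_k+\gamma_kb_k\ \text{ for all }k
\quad\Longrightarrow\quad
q|v_k|\le\max\{q|v_0|,\max_l|b_l|\}. \tag{S15}
$$

By (2), $K_{ij}=y_iz_j\varphi_{ij}/\Omega$ for positive probability vectors $y,z$ and a constant $\Omega\le1$. Regularity gives

$$
P_{ij}\asymp\frac{z_j}{1-z_i}\quad(j\ne i),\qquad p_j\asymp\frac{z_j(1-y_j)}\Omega .
$$

Let $i_0$ maximize $z$ and let $j_0$ maximize $y$. Then $P_{ij}\asymp z_j$ for $i\notin\{i_0,j\}$, and $p_j\gtrsim z_j$ for $j\ne j_0$. Hence $K_{ij}\lesssim a_ip_j$ outside row $i_0$ and column $j_0$. Write $F_k=f^k_{j_0}$, $U_k=u^k_{i_0}$, and $\Lambda_k=\sum_{l<k}\gamma_lU_l$. We get

$$
u_i^k=P_{ij_0}F_k+O(\|f^k\|_1)\qquad(i\ne i_0), \tag{S16}
$$

$$
f_j^k=-P^*_{ji_0}\Lambda_k+O(\omega)\qquad(j\ne j_0). \tag{S17}
$$

Suppose (S17) holds for every $j$ with $K_{i_0j}>0$. Then $U_k=-q\Lambda_k+O(\omega)$, where $q=(PP^*)_{i_0i_0}\le1$. Applying (S15) to $\Lambda$ gives $U_k=O(\omega)$. We call this the *row argument*. Also put $q'=(P^*P)_{j_0j_0}\le1$.

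*Case 1: $i_0=j_0$.* Here $K_{i_0j_0}=0$, so the row argument applies. By (S16), $F_{k+1}=(1-\gamma_kq')F_k+\gamma_kO(1)$, and $q'\asymp z_{j_0}$. Thus $z_{j_0}|F_k|\lesssim1$ by (S15), and (S16) gives $u_i^k=O(1)$ for $i\ne i_0$.

*Case 2: $i_0\ne j_0$.* Put $\eta=1-z_{i_0}$, $b=P_{i_0j_0}\asymp z_{j_0}/\eta$, and $c=P^*_{j_0i_0}$. Now

$$
\Omega\gtrsim\sum_{i\ne i_0}y_i(1-z_i)\ge1/4 .
$$

Therefore $p_j\lesssim z_j$ for all $j$, and $1-p_{i_0}\lesssim\eta$. As $f^k$ has mean zero, Cauchy–Schwarz gives

$$
\|f^k\|_1\le2\sum_{j\ne i_0}p_j|f_j^k|\lesssim\eta^{1/2}.
$$

For $j\ne j_0$ we have $P_{i_0j}\lesssim p_j/\eta$. So, again by Cauchy–Schwarz, $U_k=bF_k+O(\eta^{-1/2})$. Together with (S16), this yields

$$
F_{k+1}=(1-\gamma_kq')F_k+\gamma_kO\big(\eta^{-1/2}\{c+(1-c)\eta\}\big),\qquad q'\asymp b\{c+(1-c)\eta\}.
$$

By (S15), $b|F_k|\lesssim\eta^{-1/2}$. Consequently $U_k=O(\eta^{-1/2})$, and $u_i^k=O(\eta^{1/2})$ for $i\ne i_0$.

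If $\eta\omega^2\ge1$, we are done. Otherwise,

$$
F_k=F_0-c\Lambda_k+O(\tau\eta^{1/2})=-c\Lambda_k+O(\omega).
$$

Thus (S17) also holds for $j_0$, and the row argument gives $U_k=O(\omega)$. ∎

**Conclusion.** Write $n=n_T$, $s=s_T$, and $L=L(s)$. Since $\nu>\beta$,

$$
L^{3/2}s^{-\nu}\lesssim s^{-\beta}\le\rho^{\rm out}(s).
$$

In the out channel, $\Pi(r-1)=r-1$ and $\|r-1\|_1=|Y-p|_1$. So (S12), (S13), and Lemmas S1 and S2 prove the out-degree bound.

For the in channel, let $\Phi_t=\prod_{u=t}^{T-1}(I-\gamma_uP^*P)$ and $\tau_t=\sum_{u=t}^{T-1}\gamma_u\le L$. Iterating (S14) gives

$$
X^{\rm in}(T)=\sum_{t=0}^T\Phi_t\xi_t^{\rm in}+\sum_{t<T}\gamma_t\Phi_{t+1}P^*\Pi X^{\rm out}(t)+\sum_{t<T}n_t^{-\alpha}\Phi_{t+1}P^*R_t .
$$

We bound the expected $L^1$ norm of each sum.

*First sum.* The identity $\Phi_t=I-\sum_{u=t}^{T-1}\gamma_u\Phi_{u+1}P^*P$ and Lemma S3 give $\|\Phi_t\|_{1\to1}\lesssim L^{3/2}$. Apply orthogonality to the terms $\xi'_t$ of Lemma S2, and the triangle inequality to the terms $\xi''_t$. The result is

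$$
O\big(n^\beta\rho^{\rm out}(s)+L^{3/2}n^\beta s^{-\nu}\big)=O\big(n^\beta\rho^{\rm out}(s)\big).
$$

*Third sum.* Lemma S3 and (S14) give $O(L^{1/2}N^\beta)$, which is $O(n^\beta\rho^{\rm in}(s))$.

*Second sum.* Split $\Pi X^{\rm out}(t)$ using (S13) and Lemma S2 at horizon $t$. The parts from $\xi''$ contribute at most a constant times $L^{1/2}\sum_tn_t^{-\alpha}s_t^{-\nu}\lesssim L^{1/2}N^\beta$. By the $L^2$ bound in Lemma S3, the parts from $\xi'$ contribute at most a constant times

$$
N^\beta\sum_{t<T}\gamma_t(1+\tau_{t+1})^{-1/2}\,s_t^\beta\rho^{\rm out}(s_t). \tag{S18}
$$

If $\alpha<1/2$, then $s_t^\beta\rho^{\rm out}(s_t)=s_t^{1/2-\alpha}$, and (S18) is $O(N^\beta s^{1/2-\alpha})$. If $\alpha\ge1/2$, then $s_t^\beta\rho^{\rm out}(s_t)$ is nondecreasing and $\sum_t\gamma_t(1+\tau_{t+1})^{-1/2}\lesssim L^{1/2}$. In both cases (S18) is $O(n^\beta\rho^{\rm in}(s))$.

Thus $\mathbb E\|X^{\rm in}(T)\|_1\lesssim n^\beta\rho^{\rm in}(s)$, and (S12) finishes the proof. ∎

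### C. Proof of Theorem 2(ii) (Lower Bounds)

The upper bound in (6) follows from part (i), because $\rho^A(s')\lesssim\rho^A(s)$ for $s'\ge s$. For the lower bound we use Burkholder's inequality [16, Theorem 3.1]: a martingale with $M_0=0$ satisfies, for all $x>0$,

$$
x\,\mathbb P\Big\{\sum_{t\le T}(M_t-M_{t-1})^2>x^2\Big\}\le3\,\mathbb E|M_T|. \tag{S19}
$$

Take equal weights and $T\ge N$, and write $s=s_T\ge2$ and $d=1/(N-1)$. Both limits are uniform, $P^*=P$, and $(Pf)_1-(Pf)_2=-d(f_1-f_2)$. Put

$$
G^A(t)=g(Z_1^A(t))-g(Z_2^A(t)),\qquad v(s)=s^\beta\rho^{\rm out}(s).
$$

Then $v(s)^2\asymp\sum_{k\le s}k^{-2\alpha}$. By symmetry,

$$
\epsilon^A:=\mathbb E|Y^A(T)-p^A|_1=\mathbb E|Z_1^A(T)-s|/s .
$$

The linear interpolation of $g$ is concave, positive, and at most $z^\beta$. Hence $|g(z)-g(s)|\le2s^{-\alpha}|z-s|$ for $z\ge1$, and

$$
\mathbb E|G^A(T)|\le4s^\beta\epsilon^A. \tag{S20}
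$$

**The rate $\rho^{\rm out}$ in both channels.** If $\mathbb P\{Z_1^A(T)\ge3s/4\}<1/2$, then $\epsilon^A\ge1/8\gtrsim\rho^{\rm out}(s)$. Otherwise, with probability at least $1/2$, the squared increments of $G^A$ sum to at least

$$
\beta^2\sum_{k<Z_1^A(T)}k^{-2\alpha}\gtrsim v(s)^2 .
$$

By (S13), $G^{\rm out}$ is a martingale. So (S19) and (S20) give $\epsilon^{\rm out}\gtrsim\rho^{\rm out}(s)$.

By (S8), the drift of $G^{\rm in}$ is $-d\beta N^{-\beta}n_t^{-\alpha}(\lambda_1-\lambda_2)$. Also by (S8),

$$
\sum_{t<T}\beta n_t^{-\alpha}\mathbb E\langle\lambda\rangle\le\mathbb E\sum_jp_j^\alpha g(Z_j(T))\le n_T^\beta .
$$

By symmetry, the compensator of $G^{\rm in}$ therefore has expected total variation at most $2ds^\beta$. Choose $N$ so large that this is a sufficiently small multiple of $v(s)$. Subtracting the compensator changes both $G^{\rm in}(T)$ and its square function by at most that total variation. Markov's inequality, (S19), and (S20) then give $\epsilon^{\rm in}\gtrsim\rho^{\rm out}(s)$. This settles the in channel for $\alpha<1/2$, and also for bounded $s$.

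**The extra logarithm.** Let $\alpha\ge1/2$, let $s$ be a large integer, and put $L=L(s)$. Choose $N-1=\lceil\sqrt L\,\rceil$ and $T=(s-1)N$. Then $d^2L\le1$ and $dL\ge\sqrt L/2$.

Let $\zeta_t^A=N^{-\beta}(\xi_{t,1}^A-\xi_{t,2}^A)$, so that $\zeta^{\rm out}_t$ is the increment of $G^{\rm out}$. Taking the difference of two coordinates in (S14) gives

$$
G^{\rm in}(t+1)=(1-\gamma_td^2)G^{\rm in}(t)-\gamma_td\,G^{\rm out}(t)-dN^{-\beta}n_t^{-\alpha}(R_{t,1}-R_{t,2})+\zeta^{\rm in}_{t+1}.
$$

By symmetry, $\mathbb E|R_{t,1}|=\mathbb E|R_{t,2}|=\mathbb E\|R_t\|_1$. Hence

$$
G^{\rm in}(T)=\sum_{t=1}^T(c_t\zeta_t^{\rm in}-c_t'\zeta_t^{\rm out})+\mathcal R,\qquad\mathbb E|\mathcal R|\lesssim1, \tag{S21}
$$

with deterministic coefficients

$$
c_t=\prod_{u=t}^{T-1}(1-\gamma_ud^2)\in[e^{-2},1],\qquad c_t'=d\sum_{u=t}^{T-1}\gamma_uc_{u+1}.
$$

Let $T_1=(\lceil\sqrt s\,\rceil-1)N$. For $t\le T_1$, we have $c_t'\gtrsim dL\gtrsim\sqrt L$. By part (i) and symmetry, $Z_1^{\rm out}(T_1)\ge\sqrt s/2$ with probability at least $3/4$ when $s$ is large. On this event,

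$$
\sum_t(c_t'\zeta_t^{\rm out})^2\gtrsim L\,v(\sqrt s)^2\asymp L\,v(s)^2,
$$

where the last step uses $\alpha\ge1/2$. On the other hand, concavity and $\mathbb EZ_1^{\rm in}(T)=s$ give

$$
\mathbb E\sum_t(c_t\zeta_t^{\rm in})^2\le2\,\mathbb E\sum_{k<Z_1^{\rm in}(T)}k^{-2\alpha}\lesssim v(s)^2 .
$$

For large $s$, the martingale in (S21) thus has square function at least a constant times $\sqrt L\,v(s)$, with probability at least $1/2$. Now (S19) and (S20) give $\epsilon^{\rm in}\gtrsim\sqrt L\,\rho^{\rm out}(s)=\rho^{\rm in}(s)$. Rounding $s$ up to an integer proves (6) for all $s\ge2$. ∎

### D. Proof of Theorem 3 (Continuum Limit)

**Part (i).** The out-channel claim follows from the explicit formula for $p^{\rm out}$. For the in channel, put $q_j=Np_j^{\rm in}$ and $b_i=N^{-1}\sum_{k\ne i}\varphi(x_i,x_k)w_k^{\rm in}q_k^\alpha$. Equation (2) becomes

$$
q_j^\beta=w_j^{\rm in}\sum_{i\ne j}p_i^{\rm out}\,\varphi(x_i,x_j)/b_i. \tag{S22}
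$$

The $q_j$ have average one, so $b_i\lesssim1$. Then (S22) gives $q_j\gtrsim1$, hence $b_i\gtrsim1$, and hence $q_j\lesssim1$. The functions

$$
b^N(x)=N^{-1}\sum_k\varphi(x,x_k)w_k^{\rm in}q_k^\alpha
$$

are therefore equicontinuous and bounded above and away from zero. Also $b^N(x_i)=b_i+O(1/N)$.

Consider a subsequence along which $b^N\to b$ uniformly. By (S22), $\max_j|q_j-\pi(x_j)|\to0$, where

$$
\pi(y)^\beta=W^{\rm in}(y)\int\frac{\pi_{\rm out}(x)\varphi(x,y)}{b(x)}\,\mu(dx).
$$

Passing to the limit in the definition of $b^N$ gives $b(x)=\int\varphi(x,z)W^{\rm in}(z)\pi(z)^\alpha\mu(dz)$. So $\pi$ is a positive continuous solution of (7).

Argument (S1), with integrals in place of sums, shows that two such solutions agree $\mu$-almost everywhere. They then have the same $b$, so they agree everywhere. The Arzelà–Ascoli theorem now gives convergence of the full sequence.

**Part (ii).** By part (i), $N^2K_{ij}-\mathcal K(x_i,x_j)\to0$ uniformly over $i\ne j$. Also $|D^A(T)/T-Y^A(T)|_1\le2/s_T$. Sufficiency follows from (4), and from (5) applied to continuous test functions.

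For necessity, suppose that $T/N\to\ell<\infty$ along a subsequence. We use Rubin's embedding [12]. Let $\mathcal Z_i$ be independent birth processes that start at $1$ and leave state $k$ at rate $k^\alpha$. Then $Z_i^{\rm out}(T)=\mathcal Z_i(w_i^{\rm out}\tau)$, where $\tau$ is the time of the $T$th birth among the processes $\mathcal Z_i(w_i^{\rm out}\,\cdot)$.

Put $M(u)=\mathbb E\mathcal Z_1(u)-1$. Comparison with a Yule process shows that $\operatorname{Var}\mathcal Z_1(u)=O(u)$ on bounded intervals. Moreover $M'(u)=\mathbb E\mathcal Z_1(u)^\alpha$, so $M$ is continuous and strictly increasing to infinity, with $M(u)\sim u$ as $u\downarrow0$. For continuous $F\ge0$ and fixed $u$, Chebyshev's inequality gives

$$
N^{-1}\sum_iF(x_i)\{\mathcal Z_i(w_i^{\rm out}u)-1\}\longrightarrow\int F\,M(uW^{\rm out})\,d\mu
$$

in probability.

If $\ell>0$, take $F=1$ to see that $\tau\to u_\ell$, where $\int M(u_\ell W^{\rm out})d\mu=\ell$. By monotonicity in $u$, the source marginal of $\Gamma_T$ converges to the density $M(u_\ell W^{\rm out})/\ell$. If $\ell=0$, use times proportional to $T/N$ and normalize by $T$. The variance is then $O(1/T)$, and the same argument gives the density $W^{\rm out}/\int W^{\rm out}d\mu$.

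It remains to show that $M(u)/u^{1/\beta}$ is strictly decreasing. Then neither density can equal $\pi_{\rm out}$ unless $W^{\rm out}$ is almost everywhere constant. Let $J(z)=\sum_{1\le k<z}k^{-\alpha}$. The process $J(\mathcal Z_1(u))-u$ is a martingale. Summing the inequalities

$$
\beta k^{-\alpha}<k(k+1)^{-\alpha}-(k-1)k^{-\alpha}
$$

gives $\beta J(z)z^\alpha\le z-1$, strictly for $z\ge2$. Since $J(z)$ and $z^\alpha$ both increase, they are nonnegatively correlated. For $u>0$ we conclude that

$$
\beta uM'(u)=\beta\,\mathbb EJ(\mathcal Z_1(u))\,\mathbb E\mathcal Z_1(u)^\alpha
\le\beta\,\mathbb E\{J(\mathcal Z_1(u))\mathcal Z_1(u)^\alpha\}<M(u),
$$

as required.

**Part (iii), sufficiency.** Fix a channel. By part (i), $p_j\asymp1/N$ and $P^*_{ji}\lesssim a_i$. Hence, using (S3) and (S4),

$$
\|P^*(\lambda-1)\|_\infty\lesssim\|\lambda-1\|_1\lesssim\sqrt{h^{\rm out}}+\sqrt h+\mathcal D .
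$$

By Lemma S1, the accumulated drift in (S11) is $o_{\mathbb P}(n_T^\beta)$, uniformly in $j$. Put $m_j=n_Tp_j\asymp s_T$ and $M_j=p_j^\beta\sum_{t=1}^T\xi_{t,j}$. Then, uniformly in $j$,

$$
Z_j(T)^\beta=m_j^\beta\{1+o_{\mathbb P}(1)\}+M_j. \tag{S23}
$$

Let $V_j=\beta^2\sum_{k<Z_j(T)}k^{-2\alpha}$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ shows that $\exp(\pm M_j/2-V_j/4)$ are supermartingales in $T$ that start at one. So, with probability at least $1-2/N$,

$$
|M_j|\le V_j/2+4\log N\qquad\text{for all }j .
$$

For each $\varepsilon>0$, we have $V_j\le\varepsilon Z_j(T)^\beta+C_\varepsilon$. If $s_T^\beta/\log N\to\infty$, then (S23) gives $\max_j|Z_j(T)/m_j-1|\to0$ in probability. Part (i) yields the claim.

**Part (iii), necessity.** Assume the stated convergence, and write $D_i=D_i^{\rm out}(T)$ and $w_i=w_i^{\rm out}$. Then $D_i^\beta/\beta=c_Nw_i\{1+o_{\mathbb P}(1)\}$ uniformly in $i$, where $c_N\asymp(T/N)^\beta$ does not depend on $i$.

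In Rubin's embedding, let $E_{ik}k^{-\alpha}$ be the holding time of $\mathcal Z_i$ at $k$, with independent standard exponential variables $E_{ik}$. Then

$$
\sum_{k\le D_i}E_{ik}k^{-\alpha}\le w_i\tau<\sum_{k\le D_i+1}E_{ik}k^{-\alpha}. \tag{S24}
$$

The strong law gives $\sum_{k\le m}E_{ik}k^{-\alpha}\sim m^\beta/\beta$ almost surely as $m\to\infty$. So the upper inequality at $i=1$ yields

$$
\tau\le c_N\{1+o_{\mathbb P}(1)\}+O_{\mathbb P}(1).
$$

Now let $I$ maximize $E_{i1}$. Then $E_{I1}/\log N\to1$ in probability, and $(E_{Ik})_{k\ge2}$ are still independent standard exponentials. Also $D_I\ge1$ with probability tending to one. The lower inequality in (S24) at $i=I$ yields

$$
\tau\ge E_{I1}/w_I+c_N\{1-o_{\mathbb P}(1)\}-O_{\mathbb P}(1).
$$

The weights are bounded, so the two estimates force $\log N=o(c_N)$. This is the stated condition. ∎
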